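\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\gs}{\mathfrak{g}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\title{Sharp Reverse Transportation and Harnack Inequalities for Underdamped Langevin with H\"older Perturbations of a Quadratic Potential}
\author{Claude}
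\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much smoothness a long-time reverse transportation inequality for the underdamped Langevin semigroup $P_t$ requires. The potential is a strongly convex quadratic plus a smooth, possibly non-convex function $\phi$, and the constants may depend on $\phi$ only through its $C^\alpha$ seminorm. For $2/3<\alpha<4/3$, every friction and $t\geq\delta>0$ we prove
\[
    \KL(\delta_zP_t|\delta_{z'}P_t)\leq C\ee^{-\chi t}\big(|z-z'|^{2\alpha-2/3}\vee|z-z'|^2\big)
\]
with dimension-free constants $C,\chi>0$. Smoothed one-dimensional cusps show that the power $2\alpha-2/3$ is optimal at every fixed time. On this class, the inequality of Habring and Nagler, which is linear in small $|z-z'|$, holds if and only if $\alpha\geq5/6$. Its quadratic improvement holds if and only if $\alpha>4/3$. For $\alpha<2/3$ and short times there is no uniform modulus of continuity at all.
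\end{abstract}

\section{Introduction}
We study how the law of the underdamped Langevin process $Z_t=(X_t,V_t)\in\R^{2d}$, given by
\begin{equation}\label{eq:uld}
    \begin{cases}
        \dd X_t=V_t\,\dd t\\
        \dd V_t=\{-\gamma V_t-\nabla U(X_t)\}\,\dd t+\sqrt{2\gamma}\,\dd W_t,
    \end{cases}\tag{ULD}
\end{equation}
depends on its starting point. Let $P_t$ be the semigroup of \eqref{eq:uld}. Habring and Nagler~\cite{HN} proved the dimension-free reverse transportation inequality
\begin{equation}\label{eq:HN}
    \KL(\delta_zP_t|\delta_{z'}P_t)\leq C\ee^{-\chi t}|z-z'|(\mathcal R\vee|z-z'|),\qquad t>\delta,
\end{equation}
when $\nabla^2U$ is bounded, $U$ is strongly convex outside a ball, and the friction $\gamma$ is large. Under such hypotheses the linear dependence on small $|z-z'|$ can be made quadratic~\cite{LMW}. Both results rely on a two-sided bound for the Hessian, also inside the ball. We ask how far this bound can be weakened, and which power of $|z-z'|$ then remains.

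We answer this for $U(x)=\frac12x\cdot Sx+\phi(x)$, where $mI\preceq S\preceq LI$ with $m>0$, and $\phi$ is smooth but controlled only in $C^\alpha$. For $2/3<\alpha\leq2$ put $\omega_\alpha(r)=r$ if $r\geq1$, and for $r\leq 1$ put
\begin{equation}\label{eq:omega}
    \omega_\alpha(r)=\begin{cases}
        r^{\alpha-1/3}&\text{if }2/3<\alpha<4/3,\\
        r\log(\ee/r)&\text{if }\alpha=4/3,\\
        r&\text{if }4/3<\alpha\leq2.
    \end{cases}
\end{equation}
We show that for every $\gamma>0$, with dimension-free constants,
\begin{equation}\label{eq:main}
    \KL(\delta_zP_t|\delta_{z'}P_t)\leq C\ee^{-\chi t}\,\omega_\alpha(|z-z'|)^2,\qquad t\geq\delta.
\end{equation}
We construct examples in dimension one, with $\phi$ supported in an arbitrarily small interval, that attain the order $\omega_\alpha(|z-z'|)^2$ at any fixed time. So on this class \eqref{eq:HN} survives exactly down to $\alpha=5/6$, where its linear factor is optimal. For $\alpha<2/3$, a second example has arbitrarily close starting points whose laws stay at total variation distance at least $1/2$ for a fixed short time. The precise statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:thresholds}. Their equivalent log-Harnack form is given in Section~\ref{sec:harnack}.

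The difficulty is that the usual estimates on path space are too crude. Closing a gap of size $r$ within time $\tau$ by a deterministic shift gives, by Girsanov's theorem, a bound of order $r^2\tau^{-3}+r^{2\alpha-2}\tau$ when $\alpha\geq1$. For Lipschitz $\phi$ its minimum is of order $r^{1/2}$, whereas the true order is $r^{4/3}$. For $\alpha<1$ there is no bound on the force, and this estimate gives nothing.

We work with the time marginals instead, and expand $P_t$ around the Gaussian semigroup of the case $\phi=0$. The force does not depend on $v$, so the velocity derivative in $\nabla\phi\cdot\nabla_v$ can be moved to the longer of two adjacent time intervals. The derivative on $\phi$ can be removed by Gaussian integration by parts. In $L^2$, neither step costs a factor that depends on the dimension. The resulting series yields both the upper bound and the matching examples.

\section{Related Work and Contributions}
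\paragraph{Reverse transportation and Harnack inequalities}
Dimension-free Harnack inequalities go back to Wang~\cite{Wang}; see~\cite{AC} for their duality with reverse transportation. For \eqref{eq:uld}, finite-time versions are due to Guillin and Wang~\cite{GW}, and versions that decay in time under convexity are due to Altschuler, Chewi and Zhang~\cite{ACZ}. Inequality \eqref{eq:HN} combines the shifts of~\cite{ACZ} with the coupling of Schuh~\cite{Schuh}, which builds on~\cite{EGZ}. Lu, Mattingly and Wang~\cite[Corollary 1.2, Remark 1.4]{LMW} obtain the factor $|z-z'|^2$ at bounded distances, again for a bounded Hessian and large friction. We use their $L^1$--$L^p$ interpolation in the last step of our proof. For the overdamped dynamics, semiconvexity and dissipativity at large distances suffice for the quadratic factor~\cite{LMW,YLu}.

\paragraph{Kinetic equations with rough drift}
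Kinetic Schauder estimates gain $2/3$ of a derivative in $x$~\cite{Lunardi}. They have been used to treat distributional drifts in fixed dimension and on finite time intervals~\cite{HZZZ,HRZ}, and it is known from this literature that control of the velocity divergence of the drift permits lower regularity. Since our force has regularity $\alpha-1$, the H\"older exponent $\alpha-1/3$ and the critical value $2/3$ are the ones this theory predicts, and we do not claim these numbers as new. Peano-type examples in which a rough drift overcomes degenerate noise appear in~\cite{CdR,CdRM}. Our example for $\alpha<2/3$ adapts that mechanism to a force acting on the velocity. Splitting a H\"older function into a Lipschitz part and a bounded part is a standard device in infinite-dimensional Schauder theory~\cite{CDP}.

\paragraph{Contributions}
We prove lower bounds in relative entropy that match the upper bounds for all $\alpha\in(2/3,2]$, including the logarithm at $\alpha=4/3$. For $1\leq\alpha\leq4/3$ the examples can be taken strongly convex. Compared with~\cite{HN,LMW}, the upper bound needs no bound on $\nabla^2\phi$ and no condition on the friction. For $\alpha<1$ it needs no bound on $\nabla\phi$ either. Compared with the Schauder estimates above, it controls relative entropy, is dimension-free, and decays in time. It does require the confining part of $U$ to be quadratic, so it does not cover every potential admitted in~\cite{HN}.

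\section{Notation and Assumptions}
\paragraph{Notation}
We write $z=(x,v)$ and $\mu f=\int f\,\dd\mu$. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|_\HS$ the Hilbert--Schmidt norm. Let $\Cc$ be the set of smooth functions on $\R^{2d}$ whose derivatives of all orders grow at most polynomially. We set $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ and $H(\mu,\nu)^2=\int(\sqrt{\dd\mu}-\sqrt{\dd\nu})^2$. We use the standard inequalities~\cite[Section 2.4]{Tsybakov}
\begin{equation}\label{eq:div}
    \max(2\TV^2,H^2)\leq\KL(\mu|\nu)\leq\log\int\Big(\frac{\dd\mu}{\dd\nu}\Big)^2\dd\nu,
    \qquad \TV\leq1-\tfrac12\ee^{-\KL(\mu|\nu)},
\end{equation}
and the following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:hell}
    |\mu f-\nu f|\leq H(\mu,\nu)\big(\|f\|_{L^2(\mu)}+\|f\|_{L^2(\nu)}\big).
\end{equation}
For $\phi:\R^d\to\R$ let
\[
    [\phi]_\alpha=\begin{cases}
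        \displaystyle\sup_{x\neq y}\frac{|\phi(x)-\phi(y)|}{|x-y|^\alpha}&\text{if }0<\alpha\leq1,\\[3mm]
        \displaystyle\sup_x|\nabla\phi(x)|+\sup_{x\neq y}\frac{|\nabla\phi(x)-\nabla\phi(y)|}{|x-y|^{\alpha-1}}&\text{if }1<\alpha\leq2.
    \end{cases}
\]
We call $\phi$ \emph{admissible} if it is smooth and its derivatives of every positive order are bounded.

\begin{assumption}\label{ass}
    The potential is $U(x)=\frac12x\cdot Sx+\phi(x)$, where $S$ is symmetric with $0\prec mI\preceq S\preceq LI$, and $\phi$ is admissible with $[\phi]_\alpha\leq M$.
\end{assumption}

Admissibility ensures that \eqref{eq:uld} is classically well posed, and it enters no constant. If $\phi$ is supported in a ball, then $U$ is a potential of the kind considered in~\cite{HN}, with a finite but uncontrolled Hessian inside the ball.

Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\alpha,m,L,\gamma$ and a time horizon $T\geq1$. They never depend on $d$.

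\section{Proof of the main result}

\subsection{Set-up}
Let $Q_t$ be the semigroup of \eqref{eq:uld} for $\phi=0$. Then $\delta_zQ_t$ is Gaussian with mean $\ee^{tA}z$ and a covariance $\Sigma_t$ that does not depend on $z$. Here and below,
\[
    A=\begin{bmatrix}0&I\\-S&-\gamma I\end{bmatrix},\qquad
    D_t=\begin{bmatrix}t^{3/2}I&0\\0&t^{1/2}I\end{bmatrix},\qquad
    N_tf=(Q_tf^2)^{1/2}.
\]
The map $N_t$ is subadditive and monotone in $|f|$. It satisfies $|Q_tf|\leq N_tf$ and $N_sN_tf=N_{s+t}f$. The following Gaussian estimates are proved in Appendix~\ref{app:helper}.

\begin{lemma}\label{lem:gauss}
    Let $0<s\leq t\leq T$ and $r=|z-z'|$, and let $f$ be measurable with polynomial growth.
    \begin{enumerate}
        \item[(i)] $cD_t^2\preceq\Sigma_t\preceq CD_t^2$ and $\|D_t^{-1}\ee^{sA}D_t\|\lesssim1$.
        \item[(ii)] $|D_t\nabla Q_tf|+|D_t(\nabla^2Q_tf)D_t|_\HS\lesssim N_tf$.
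        \item[(iii)] $|Q_tf(z)-Q_tf(z')|\lesssim(1\wedge rt^{-3/2})(N_tf(z)+N_tf(z'))$.
        \item[(iv)] $Q_t|f|(z)\leq\ee^{C_pr^2/t^3}(Q_t|f|^p(z'))^{1/p}$ for every $p>1$.
        \item[(v)] There is $C_0\geq1$ such that $N_sQ_{t-s}f\leq(Q_t|f|^p)^{1/p}$ whenever $p\geq1+C_0s/t$.
    \end{enumerate}
\end{lemma}

The generators of $P_t$ and $Q_t$ differ by $B_\phi=-\nabla\phi(x)\cdot\nabla_v$. For $f\in\Cc$, iterating Duhamel's formula gives
\begin{equation}\label{eq:series}
    P_tf=\sum_{n\geq0}I_nf,\qquad I_0f=Q_tf,\qquad
    I_nf=\int_{\Delta_n}Q_{s_0}B_\phi Q_{s_1}\cdots B_\phi Q_{s_n}f\,\dd s.
\end{equation}
Here $\Delta_n=\{s\in(0,t)^{n+1}:\sum_is_i=t\}$ carries Lebesgue measure in any $n$ of its coordinates. The expansion is justified in Appendix~\ref{app:series}.

\paragraph{Proof outline}
\begin{enumerate}
    \item We bound $Q_sB_\phi Q_\tau f$ pointwise by a multiple of $N_{s+\tau}f$. Such bounds can be composed, and they control each $I_nf$ and its modulus of continuity.
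    \item For a cusp of small amplitude the term $I_1$ dominates, which gives the lower bound for $\alpha>2/3$. For $\alpha<2/3$ we turn the cusp upside down and argue pathwise.
    \item We show that $\delta_zP_t$ and $\delta_zQ_t$ have mutual densities with bounded moments of every order. This turns the first step into an entropy bound for short times.
    \item A Harris-type argument for the difference of two copies gives the decay in time.
\end{enumerate}

\subsection{Estimate for a single factor}
For $\ell>0$ define
\[
    K_\phi(\ell)=\sup_{x,y}\frac{|\phi(x)-\phi(y)|}{\ell+|x-y|}.
\]
This is a Lipschitz constant that ignores scales below $\ell$. It is non-increasing in $\ell$, and $K_\phi(\ell/a)\leq aK_\phi(\ell)$ for $a\geq1$.

\begin{lemma}\label{lem:one}
    For admissible $\phi$, $f\in\Cc$ and $s,\tau>0$ with $s+\tau\leq T$,
    \[
        |Q_sB_\phi Q_\tau f|\lesssim\frac{K_\phi\big((s\wedge\tau)^{3/2}\big)}{(s\vee\tau)^{1/2}}\,N_{s+\tau}f.
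    \]
\end{lemma}
\begin{proof}
    Fix $z$ and put $g=Q_\tau f$, $\ell=(s\wedge\tau)^{3/2}$, $K=K_\phi(\ell)$ and $N=N_{s+\tau}f(z)$. Let $(X,V)$ have law $\delta_zQ_s$ and mean $(\bar x,\bar v)$. In an eigenbasis of $S$, the matrix $\Sigma_s$ consists of $d$ blocks of size two. Taking their Cholesky factors, we can write
    \[
        X=\bar x+a\xi,\qquad V=\bar v+G(X-\bar x)+b\eta,
    \]
    where $\xi,\eta$ are independent standard Gaussians in $\R^d$ and $a,b,G$ are diagonal. By Lemma~\ref{lem:gauss}(i), the entries of $a$ are $\asymp s^{3/2}$, those of $b$ are $\asymp s^{1/2}$, and $\|G\|\lesssim1/s$.

    Let $F(x)=\E[\nabla_vg(X,V)\mid X=x]$, so that
    \[
        Q_sB_\phi g(z)=-\E[\nabla\phi(X)\cdot F(X)].
    \]
    Integration by parts in $\eta$ gives two expressions for $F$:
    \begin{equation}\label{eq:F}
        F(x)=\E_\eta\big[(\nabla_vg)(x,\bar v+G(x-\bar x)+b\eta)\big]
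        =b^{-1}\E_\eta\big[\eta\,g(x,\bar v+G(x-\bar x)+b\eta)\big].
    \end{equation}
    We claim that, with $L^2$ norms taken under the law of $X$,
    \begin{equation}\label{eq:Fbounds}
        \|F\|_{L^2}+\ell\,\big\||\nabla F|_\HS\big\|_{L^2}\lesssim(s\vee\tau)^{-1/2}N.
    \end{equation}
    Note that $N_\tau f(X,V)$ has $L^2$ norm $N$. If $s\leq\tau$, the first expression in \eqref{eq:F} and Lemma~\ref{lem:gauss}(ii) give $\|F\|_{L^2}\lesssim\tau^{-1/2}N$ and
    \[
        \big\||\nabla F|_\HS\big\|_{L^2}\lesssim(\tau^{-2}+s^{-1}\tau^{-1})N\lesssim s^{-3/2}\tau^{-1/2}N.
    \]
    If $\tau\leq s$, we use the second expression and Bessel's inequality $|\E_\eta[\eta u]|^2\leq\E_\eta u^2$. With $u=g$ it gives $\|F\|_{L^2}\lesssim s^{-1/2}N$. Applying it to each component of $\nabla_xg+G\nabla_vg$ and summing gives
    \[
        \big\||\nabla F|_\HS\big\|_{L^2}\lesssim s^{-1/2}(\tau^{-3/2}+s^{-1}\tau^{-1/2})N\lesssim s^{-1/2}\tau^{-3/2}N.
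    \]
    This proves \eqref{eq:Fbounds}.

    Now split $\phi=\phi^\flat+\phi^\sharp$ with $\phi^\flat(x)=\inf_y\{\phi(y)+K|x-y|\}$. Then $\phi^\flat$ is $K$-Lipschitz, and $\phi^\sharp$ is Lipschitz with $0\leq\phi^\sharp\leq K\ell$. The first part contributes at most $K\|F\|_{L^2}$.

    For the second part, put $Y(\xi)=a^{-1}F(\bar x+a\xi)$. Gaussian integration by parts gives
    \[
        \E[\nabla\phi^\sharp(X)\cdot F(X)]=\E\big[\phi^\sharp(X)\,(\xi\cdot Y-\operatorname{div}Y)\big]
    \]
    and the classical identity
    \[
        \E(\xi\cdot Y-\operatorname{div}Y)^2=\E|Y|^2+\E\operatorname{tr}\big((\nabla Y)^2\big)\leq\E|Y|^2+\E|\nabla Y|_\HS^2.
    \]
    We have $|Y|\lesssim\ell^{-1}|F|$ and $|\nabla Y|_\HS\leq\|a^{-1}\|\|a\|\,|\nabla F|_\HS\lesssim|\nabla F|_\HS$. Hence the second part contributes at most a constant times $K$ times the left side of \eqref{eq:Fbounds}.
\end{proof}

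\begin{lemma}\label{lem:product}
    Let $\phi_1,\dots,\phi_n$ be admissible, where $n\geq0$, and let $s_0,\dots,s_n>0$ have sum $t\leq T$. Put
    \[
        \Pi=Q_{s_0}B_{\phi_1}Q_{s_1}\cdots B_{\phi_n}Q_{s_n},\qquad
        \kappa=\prod_{i=1}^n\frac{C\,K_{\phi_i}\big((s_{i-1}\wedge s_i)^{3/2}\big)}{(s_{i-1}\vee s_i)^{1/2}}
    \]
    with $C$ sufficiently large. Then for $f\in\Cc$ we have $|\Pi f|\leq\kappa N_tf$ and
    \[
        |\Pi f(z)-\Pi f(z')|\lesssim\kappa\,\big(1\wedge|z-z'|s_0^{-3/2}\big)\big(N_tf(z)+N_tf(z')\big).
    \]
\end{lemma}
\begin{proof}
    Halving each time interval, write $\Pi f=Q_{s_0/2}g$ with
    \[
        g=(Q_{s_0/2}B_{\phi_1}Q_{s_1/2})\cdots(Q_{s_{n-1}/2}B_{\phi_n}Q_{s_n/2})\,Q_{s_n/2}f.
    \]
    Lemma~\ref{lem:one} and $N_sN_\tau=N_{s+\tau}$ give $|g|\leq\kappa N_{t-s_0/2}f$. This implies the first bound, and Lemma~\ref{lem:gauss}(iii) gives the second.
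\end{proof}

\subsection{Estimates for the series}
For $\alpha>2/3$ set
\[
    \theta=\tfrac32(1-\alpha)_+\in[0,\tfrac12),\qquad\beta=\tfrac12-\theta>0,\qquad
    k(s,\tau)=(s\wedge\tau)^{-\theta}(s\vee\tau)^{-1/2}.
\]

\begin{lemma}\label{lem:series}
    Let Assumption~\ref{ass} hold with $\alpha\in(2/3,2]$. There is $C_1$, independent of $M$, such that for $f\in\Cc$, $t\leq T$, $n\geq0$ and $r=|z-z'|\leq1$,
    \begin{align}
        |I_nf|&\leq(C_1Mt^\beta)^nN_tf,\label{eq:In}\\
        |I_nf(z)-I_nf(z')|&\leq C_1t^{-3/2}(C_1Mt^\beta)^n\,\omega_\alpha(r)\big(N_tf(z)+N_tf(z')\big).\label{eq:Indiff}
    \end{align}
\end{lemma}
\begin{proof}
    The case $n=0$ follows from Lemma~\ref{lem:gauss}(iii) and $r\leq\omega_\alpha(r)$. Let $n\geq1$, and let $\Pi f$ be the integrand in \eqref{eq:series}. Since $K_\phi(s^{3/2})\leq Ms^{-\theta}$, Lemma~\ref{lem:product} applies with
    \[
        \kappa\leq(CM)^n\prod_{i=1}^nk(s_{i-1},s_i).
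    \]
    We integrate over $\Delta_n$ using Lemma~\ref{lem:simplex}. With the weight $w=1$ this gives \eqref{eq:In}.

    \emph{The difference for $\alpha\leq1$.} Use the weight $w(s_0)=1\wedge rs_0^{-3/2}$ in Lemma~\ref{lem:simplex}. Then \eqref{eq:Indiff} follows from
    \[
        \int_0^\infty(1\wedge rs^{-3/2})s^{-\theta}\,\dd s\lesssim r^{\frac23(1-\theta)}=r^{\alpha-1/3}.
    \]

    \emph{The difference for $\alpha>1$.} Here $\theta=0$. We carry the displacement along the linear flow until the longest time interval, and absorb it there. Let $s_j\geq t/(n+1)$ be the largest of the $s_i$. Cut $Q_{s_j}$ in half to write $\Pi f=\Pi'g$, where $\Pi'$ contains the first $j$ factors $B_\phi$ and has total duration $\sigma=s_0+\dots+s_{j-1}+s_j/2$.

    Let $h_u=\ee^{uA}(z'-z)$ and let $y_u$ be its position component, so that $|y_u|\leq|h_u|\lesssim r$. Because the dynamics of $Q_t$ is linear,
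    \[
        \Pi'g(z')=\Pi''[g(\cdot+h_\sigma)](z),
    \]
    where $\Pi''$ is $\Pi'$ with its $i$-th potential replaced by $\phi_i=\phi(\cdot+y_{s_0+\dots+s_{i-1}})$. Thus
    \begin{equation}\label{eq:split}
        \Pi f(z')-\Pi f(z)=\Pi''[g(\cdot+h_\sigma)-g](z)+(\Pi''-\Pi')g(z).
    \end{equation}

    In the first term, apply the second bound of Lemma~\ref{lem:product} to $g$, which yields a factor $rs_j^{-3/2}$. Then apply the first bound to $\Pi''$, and use $N_\sigma[(N_{t-\sigma}f)(\cdot+h_\sigma)](z)=N_tf(z')$.

    The second term telescopes into $j$ products, each containing exactly one potential $\phi_i-\phi$. For all $x,y,u\in\R^d$,
    \[
        |\phi(x+y+u)-\phi(x+u)-\phi(x+y)+\phi(x)|\leq M\min\big(|u||y|^{\alpha-1},\,|y||u|^{\alpha-1}\big).
    \]
    Therefore $K_{\phi_i-\phi}(s^{3/2})\lesssim Mw(s)$ for the non-increasing function $w(s)=r^{\alpha-1}\wedge rs^{3(\alpha-2)/2}$.

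    By Lemma~\ref{lem:product}, the absolute value of \eqref{eq:split} is thus at most
    \[
        (CM)^n\prod_{i=1}^nk(s_{i-1},s_i)\,\Big(r\Big(\frac{n+1}t\Big)^{3/2}+\sum_{i=0}^nw(s_i)\Big)\big(N_tf(z)+N_tf(z')\big).
    \]
    Lemma~\ref{lem:simplex} now gives \eqref{eq:Indiff}, since powers of $n+1$ can be absorbed into $C_1^n$ and
    \[
        \int_0^Tw(s)\,\dd s\leq r^{\alpha-1/3}+r\int_{r^{2/3}}^Ts^{3(\alpha-2)/2}\,\dd s\lesssim\omega_\alpha(r).\qedhere
    \]
\end{proof}

\subsection{Lower bound for $\alpha>2/3$}
In this subsection and the next, $d=1$, $S=m$ and $z_r=(r,0)$. Fix $R>0$ and a smooth non-decreasing function $\zeta$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. For $r<R/2$ define the smoothed cusp
\begin{equation}\label{eq:cusp}
    \psi_r(x)=-\int_{|x|}^\infty y^{\alpha-1}\zeta(y/r)\big(1-\zeta(y/R)\big)\,\dd y.
\end{equation}
It is smooth, even and supported in $[-R,R]$. Uniformly in $r$,
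\begin{equation}\label{eq:cuspprop}
    0\leq\psi_r'(x)\leq x^{\alpha-1}\ \text{ and }\ |\psi_r''(x)|\lesssim x^{\alpha-2}\ \text{ for }x>0,
    \qquad\psi_r'(x)\gtrsim x^{\alpha-1}\ \text{ on }[r,R/2].
\end{equation}
For $\alpha\leq1$ the first bound gives $[\psi_r]_\alpha\leq1/\alpha$. For $\alpha>1$, estimate $|\psi_r'(x)-\psi_r'(y)|$ by the first bound if $|x-y|\geq|x|/2$, and by the second otherwise. This shows that $[\psi_r]_\alpha$ is again bounded uniformly in $r$.

\begin{lemma}\label{lem:cusp}
    Let $\alpha\in(2/3,4/3]$ and $M,R,t>0$. There are $\varepsilon,c,r_0>0$ such that for all $r\leq r_0$ the function $\phi=\varepsilon\psi_r$ satisfies $[\phi]_\alpha\leq M$ and
    \[
        \KL(\delta_{z_r}P_t|\delta_{-z_r}P_t)\geq c\,\omega_\alpha(r)^2.
    \]
    If $\alpha\geq1$, the same holds with $\psi_r$ replaced by an admissible convex function.
\end{lemma}
\begin{proof}
    Take $T=t\vee1$. In this proof constants may depend on $t$ and $R$, but not on $r$ or $\varepsilon$.

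    Let $f(z)$ be the velocity component of $\ee^{-tA}z$. Then $Q_{t-s}f(z)$ is the velocity component of $\ee^{-sA}z$, and in particular $I_0f(\pm z_r)=0$. Put $a_s=(\ee^{sA})_{11}$, $b_s=(\ee^{-sA})_{22}$ and $\sigma_s^2=(\Sigma_s)_{11}\asymp s^3$. For a standard Gaussian $\xi$ let $J(y,\sigma)=\E\,\psi_r'(y+\sigma\xi)$, which is odd in $y$. Then
    \begin{equation}\label{eq:first}
        I_1f(-z_r)-I_1f(z_r)=2\varepsilon\int_0^tb_s\,J(ra_s,\sigma_s)\,\dd s.
    \end{equation}
    With $g_\sigma$ the centred Gaussian density of variance $\sigma^2$,
    \[
        J(y,\sigma)=2\ee^{-y^2/(2\sigma^2)}\int_0^\infty\psi_r'(x)\,g_\sigma(x)\sinh(xy/\sigma^2)\,\dd x.
    \]
    This is non-negative for $y\geq0$. Keeping only $x\in[\sigma,2\sigma]$ and using \eqref{eq:cuspprop}, we find
    \[
        J(y,\sigma)\gtrsim y\,\sigma^{\alpha-2}\qquad\text{if }0\leq y\leq2\sigma\text{ and }r\leq\sigma\leq R/4.
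    \]
    Choose $s_*\in(0,t]$ such that $a_s,b_s\in[1/2,2]$ and $\sigma_s\leq R/4$ for $s\leq s_*$. For small $r$, the part of the integral in \eqref{eq:first} over $[0,s_*]$ is then at least
    \[
        c\,r\int_{Cr^{2/3}}^{s_*}s^{3(\alpha-2)/2}\,\dd s\gtrsim\omega_\alpha(r).
    \]
    For $s\in[s_*,t]$, the bound on $[\psi_r]_\alpha$ gives
    \[
        |\partial_yJ(y,\sigma_s)|=\sigma_s^{-2}\big|\E\big[(\psi_r(y+\sigma_s\xi)-\psi_r(y))(\xi^2-1)\big]\big|\lesssim1.
    \]
    So the rest of the integral is $O(r)$, which is $o(\omega_\alpha(r))$ because $\alpha\leq4/3$. Hence \eqref{eq:first} is at least $c\varepsilon\omega_\alpha(r)$ for $r\leq r_0$.

    By \eqref{eq:Indiff}, for small $\varepsilon$ the terms with $n\geq2$ contribute at most $C\varepsilon^2\omega_\alpha(r)$ in total. We can therefore fix $\varepsilon>0$, independent of $r$, such that $[\phi]_\alpha\leq M$ and
    \[
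        |P_tf(z_r)-P_tf(-z_r)|\geq\tfrac12c\,\varepsilon\,\omega_\alpha(r).
    \]
    By \eqref{eq:In} applied to $f^2$, we also have $P_tf^2(\pm z_r)\lesssim1$. The claim follows from \eqref{eq:hell} and $H^2\leq\KL$.

    The argument used only evenness, \eqref{eq:cuspprop} and the bound on $[\psi_r]_\alpha$. For $\alpha\geq1$ these also hold for the even function whose derivative on $[0,\infty)$ is $\zeta(x/r)\,(x^2/(1+x^2))^{(\alpha-1)/2}$. That function is admissible and convex.
\end{proof}

\begin{remark}
    For the overdamped dynamics, $m$-strong convexity alone gives the quadratic bound $m|x-x'|^2/(2(\ee^{2mt}-1))$; see~\cite{AC}. The convex example with $\alpha=1$ is a smoothing of $U(x)=mx^2/2+\varepsilon|x|$. It shows that for \eqref{eq:uld}, at any friction, strong convexity alone cannot give a power larger than $4/3$.
\end{remark}

\subsection{Lower bound for $\alpha<2/3$}
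A particle released near the tip of $-|x|^\alpha$ travels a distance of order $t^{2/(2-\alpha)}$ in time $t$. For $\alpha<2/3$ and small $t$, this exceeds the displacement $t^{3/2}$ caused by the noise. The particle therefore remembers on which side it started.

\begin{lemma}\label{lem:peano}
    Let $\alpha\in(0,2/3)$ and $M,R>0$. There are $t_1,r_0>0$ such that for all $r\leq r_0$ the function $\phi=-\alpha M\psi_{r/2}$ satisfies $[\phi]_\alpha\leq M$ and
    \[
        \TV(\delta_{z_r}P_t,\delta_{-z_r}P_t)\geq\tfrac12\qquad\text{for all }t\leq t_1.
    \]
\end{lemma}
\begin{proof}
    Write $\varepsilon=\alpha M$ and choose $\rho\in(0,R/2]$ with $m\rho^{2-\alpha}\leq\varepsilon/2$. Let $r\leq r_0=\rho/2$. The force $F=-U'$ satisfies
    \[
        \tfrac12\varepsilon x^{\alpha-1}\leq F(x)\leq\varepsilon x^{\alpha-1}\qquad\text{on }[r/2,\rho].
    \]
    Starting from $z_r$, and with $\Xi_u=\sqrt{2\gamma}\int_0^u\ee^{-\gamma(u-s)}\dd W_s$, we have
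    \begin{equation}\label{eq:mild}
        X_t=r+\int_0^t\!\int_0^u\ee^{-\gamma(u-s)}F(X_s)\,\dd s\,\dd u+\int_0^t\Xi_u\,\dd u.
    \end{equation}

    Let $p=2/(2-\alpha)\in(1,3/2)$, so that $p(\alpha-1)=p-2$, and fix $q\in(p-1,1/2)$. For $a\in(0,1]$ put
    \[
        b=5+\frac{\varepsilon a^{\alpha-1}}{p(p-1)},\qquad c_1=\tfrac14\varepsilon\ee^{-\gamma}.
    \]
    As $a\to0$, the quantity $b^{\alpha-1}$ has order $a^{(1-\alpha)^2}$. We can thus fix $a$ with $c_1(2b)^{\alpha-1}\geq2a$. Next choose $t_1\leq1$ so small that $bt_1^p<\rho/2$, that $t_1^{1+q-p}\leq a$, and that the event
    \[
        E=\{|\Xi_u|\leq u^q\text{ for all }u\leq t_1\}
    \]
    has probability at least $3/4$. This is possible because $\Xi_0=0$ and $\Xi$ is locally H\"older continuous of every order below $1/2$. None of these choices depends on $r$.

    We claim that on $E$ we have $r/2+at^p<X_t<\rho$ for all $t\leq t_1$. Suppose not, and let $t$ be the first time of failure. For $s\leq t$ we have $F(X_s)\leq\varepsilon a^{\alpha-1}s^{p-2}$, so \eqref{eq:mild} gives $X_s\leq r+bs^p<\rho$. Inserting this upper bound in \eqref{eq:mild} yields
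    \[
        X_t\geq r+c_1t^2(r+bt^p)^{\alpha-1}-t^{1+q}.
    \]
    If $bt^p\leq r$, then $t^p\leq r/5$ and $X_t\geq r-t^p>r/2+at^p$. If $bt^p>r$, then
    \[
        X_t\geq r+c_1(2b)^{\alpha-1}t^p-at^p\geq r+at^p.
    \]
    Both cases contradict the choice of $t$, which proves the claim.

    So $X_t>0$ with probability at least $3/4$ when starting from $z_r$. Since $U$ is even, this probability is at most $1/4$ when starting from $-z_r$.
\end{proof}

\subsection{Upper bound for short times}
In this subsection and the next, Assumption~\ref{ass} holds with $\alpha\in(2/3,2]$, the horizon is $T=1$, and constants may also depend on $M$. Fix $t_0\in(0,1]$ with $4\ee^{C_0}C_1Mt_0^\beta\leq1$. Summing the bounds of Lemma~\ref{lem:series} gives, for $t\leq t_0$ and $r=|z-z'|\leq1$,
\begin{align}
    |P_tf-Q_tf|&\leq\tfrac12\ee^{-C_0}(t/t_0)^\beta N_tf,\label{eq:E1}\\
    |P_tf(z)-P_tf(z')|&\lesssim t^{-3/2}\omega_\alpha(r)\big(N_tf(z)+N_tf(z')\big).\label{eq:E2}
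\end{align}
Both extend to bounded measurable $f$ by approximation in $L^2$ of the sum of the measures involved.

The right side of \eqref{eq:E2} refers to Gaussian laws. To bound relative entropy we must replace them by $\delta_{z'}P_t$, which requires a lower bound on its density.

\begin{lemma}\label{lem:compare}
    For every $p>1$ there is $C_p$ such that for all $t\leq t_0$ and measurable $g\geq0$,
    \[
        P_tg\leq C_p(Q_tg^p)^{1/p}\qquad\text{and}\qquad Q_tg\leq C_p(P_tg^p)^{1/p}.
    \]
\end{lemma}
\begin{proof}
    Let $K\geq2$, and suppose first that $g$ is continuous with $\ee^{-K}\leq g\leq1$. Put
    \[
        \tau_j=t(1-1/K)^j,\qquad s_j=\tau_j-\tau_{j+1}=\tau_j/K,\qquad u_j=Q_{\tau_j}g.
    \]
    Apply Lemma~\ref{lem:gauss}(v) with the exponent $q=1+C_0/K$. Since $g\leq1$ and $u_j\geq\ee^{-K}$,
    \[
        N_{s_j}u_{j+1}\leq(Q_{\tau_j}g^q)^{1/q}\leq u_j^{1/q}\leq\ee^{C_0}u_j.
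    \]
    As $Q_{s_j}u_{j+1}=u_j$, the bound \eqref{eq:E1} now gives $|P_{s_j}u_{j+1}-u_j|\leq\frac12(s_j/t_0)^\beta u_j$. Hence, at every point,
    \[
        \Big|\log\frac{P_{s_j}u_{j+1}}{u_j}\Big|\leq(s_j/t_0)^\beta,\qquad\text{where}\qquad
        \sum_{j\geq0}(s_j/t_0)^\beta\leq\frac{K^{-\beta}}{1-(1-1/K)^\beta}\leq\frac{K^{1-\beta}}\beta.
    \]
    Because $P_s$ preserves positivity, these inequalities can be iterated. They compare $P_{t-\tau_n}Q_{\tau_n}g$ with $u_0=Q_tg$. Letting $n\to\infty$ and using the continuity of $g$ and of the paths, we obtain
    \begin{equation}\label{eq:logratio}
        \Big|\log\frac{P_tg(z)}{Q_tg(z)}\Big|\leq\frac{K^{1-\beta}}\beta.
    \end{equation}
    By approximation, \eqref{eq:logratio} holds for all measurable $g$ with values in $[\ee^{-K},1]$.

    Let $(\mu,\nu)$ be the pair $(\delta_zP_t,\delta_zQ_t)$ in either order. Taking $g=\mathbf 1_E\vee\ee^{-K}$ gives
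    \[
        \mu(E)\leq\ee^{K^{1-\beta}/\beta}\big(\nu(E)+\ee^{-K}\big).
    \]
    Choose $K=2+\log(1/\nu(E))$, or let $K\to\infty$ if $\nu(E)=0$. Since $\beta>0$, we get $\mu(E)\leq C_{p_1}\nu(E)^{1/p_1}$ for every $p_1>1$. Finally, if $\nu g^p=1$ and $1<p_1<p$, then
    \[
        \mu g=\int_0^\infty\mu(g>u)\,\dd u\leq1+C_{p_1}\int_1^\infty u^{-p/p_1}\,\dd u\leq C_p.\qedhere
    \]
\end{proof}

\begin{lemma}\label{lem:short}
    For each $t\leq t_0$ there is $C_t$ such that the following holds. Let $r=|z-z'|$, $\mu=\delta_zP_t$, $\nu=\delta_{z'}P_t$ and $\gs=\delta_{z'}Q_t$, and let $f$ be bounded and measurable. Then
    \begin{equation}\label{eq:far}
        \KL(\mu|\nu)\leq C_t(1+r^2),\qquad|\mu f-\nu f|\leq C_t\ee^{C_tr^2}\|f\|_{L^2(\gs)}.
    \end{equation}
    If $r\leq1$, then also
    \begin{equation}\label{eq:near}
        \Big\|\frac{\dd\mu}{\dd\nu}-1\Big\|_{L^4(\nu)}\leq C_t\,\omega_\alpha(r),\qquad
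        |\mu f-\nu f|\leq C_t\,\omega_\alpha(r)\|f\|_{L^2(\gs)}.
    \end{equation}
\end{lemma}
\begin{proof}
    Here constants may depend on $t$. Lemma~\ref{lem:compare}, Lemma~\ref{lem:gauss}(iv) and Lemma~\ref{lem:compare} again give
    \[
        \mu|f|\lesssim\|f\|_{L^{5/4}(\delta_zQ_t)}\lesssim\ee^{Cr^2}\|f\|_{L^{3/2}(\gs)}\lesssim\ee^{Cr^2}\|f\|_{L^2(\nu)}.
    \]
    Also $\nu|f|\lesssim\|f\|_{L^2(\gs)}$. By duality and \eqref{eq:div}, this proves \eqref{eq:far}.

    Let $r\leq1$, $q=11/10$ and $s=t/(10C_0)$. Lemma~\ref{lem:compare}, Jensen's inequality and Lemma~\ref{lem:gauss}(v) give
    \[
        N_sP_{t-s}f\lesssim\big(N_sQ_{t-s}|f|^q\big)^{1/q}\leq\big(Q_t|f|^{q^2}\big)^{1/q^2}.
    \]
    Since $q^2<5/4$, Lemma~\ref{lem:gauss}(iv) bounds the right side by $C\|f\|_{L^{5/4}(\gs)}$ at both $z$ and $z'$. Apply \eqref{eq:E2} at time $s$ to $P_{t-s}f$, and then Lemma~\ref{lem:compare}, to get
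    \[
        |\mu f-\nu f|\lesssim\omega_\alpha(r)\|f\|_{L^{5/4}(\gs)}\lesssim\omega_\alpha(r)\|f\|_{L^{4/3}(\nu)}.
    \]
    This implies both parts of \eqref{eq:near}, the first by duality.
\end{proof}

\subsection{Contraction for long times}
We follow the proof of Harris' theorem in~\cite{HM}, with the distance between two copies in place of a Lyapunov function. This choice keeps the constants independent of $d$.

Let $|z|_*^2=\int_0^\infty|\ee^{sA}z|^2\dd s$. The $2\times2$ blocks of $A$ lie in a compact set of stable matrices. Hence $|z|_*\asymp|z|$, and $|\ee^{t_0A}z|_*^2\leq\lambda|z|_*^2$ for some dimension-free $\lambda<1$. For $b>0$ define
\[
    \Tc(\mu,\nu)=\inf\E\big[\mathbf 1_{Z\neq Z'}+b|Z-Z'|_*^2\big],
\]
where the infimum runs over all couplings $(Z,Z')$ of $\mu$ and $\nu$. Note that $\TV\leq\Tc$.

\begin{lemma}\label{lem:harris}
    There are $b,\chi_0>0$ such that for all probability measures $\mu,\nu$,
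    \[
        \Tc(\mu P_{t_0},\nu P_{t_0})\leq\ee^{-\chi_0t_0}\,\Tc(\mu,\nu).
    \]
    Moreover, $\Tc(\delta_zP_{t_0},\delta_{z'}P_{t_0})\lesssim\omega_\alpha(|z-z'|)$ if $|z-z'|\leq1$.
\end{lemma}
\begin{proof}
    The cost is lower semicontinuous, so $\Tc$ is jointly convex under mixtures~\cite[Theorem 4.8]{Villani}. It therefore suffices to start from Dirac masses at $z\neq z'$. Write $\mu=\delta_zP_{t_0}$, $\nu=\delta_{z'}P_{t_0}$, $\gs=\delta_{z'}Q_{t_0}$ and $\rho=|z-z'|_*$.

    Let $\Wc$ be the quadratic Wasserstein distance for $|\cdot|_*$. Talagrand's inequality~\cite{Talagrand} states that, for a Gaussian measure with covariance $\Sigma$, the squared Euclidean Wasserstein distance to it is at most $2\|\Sigma\|$ times the relative entropy. Thus $\Wc(\cdot,\delta_yQ_{t_0})^2\lesssim\KL(\cdot\,|\delta_yQ_{t_0})$ for every $y$.

    \emph{Distant points.} By \eqref{eq:E1} and \eqref{eq:div}, $\KL(\delta_yP_{t_0}|\delta_yQ_{t_0})\leq1$ for every $y$. The triangle inequality then gives $\Wc(\mu,\nu)\leq\sqrt\lambda\,\rho+C$. With $\lambda_1=(1+\lambda)/2$, there is thus $\rho_0>0$ such that for $\rho\geq\rho_0$ and every $b>0$,
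    \begin{equation}\label{eq:distant}
        \Tc(\mu,\nu)\leq1+b\lambda_1\rho^2\leq\frac{1+b\lambda_1\rho_0^2}{1+b\rho_0^2}\,(1+b\rho^2).
    \end{equation}

    \emph{Nearby points.} By \eqref{eq:far}, $\mu-\nu$ has a density $u\in L^2(\gs)$. Let $D=\|u\|_{L^2(\gs)}$ and $a=\TV(\mu,\nu)\leq D$; we may assume $a>0$. The probability measures $\gs_\pm=a^{-1}u_\pm\gs$ satisfy $\KL(\gs_\pm|\gs)\leq2\log(D/a)$ by \eqref{eq:div}. Leave the common part of $\mu$ and $\nu$ in place, and couple $\gs_+$ with $\gs_-$ optimally. This gives
    \begin{equation}\label{eq:nearby}
        \Tc(\mu,\nu)\leq a+ab\,\Wc(\gs_+,\gs_-)^2\leq a+Cab\log(D/a)\leq a+CbD.
    \end{equation}
    If $\rho\leq\rho_0$, then \eqref{eq:far} and \eqref{eq:div} give $D\leq C$ and $a\leq1-c$. So $\Tc(\mu,\nu)\leq1-c/2$ for small enough $b$. Together with \eqref{eq:distant}, this proves the contraction.

    If $|z-z'|\leq1$, then $a\leq D\lesssim\omega_\alpha(|z-z'|)$ by \eqref{eq:near}, and \eqref{eq:nearby} gives the last claim.
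\end{proof}

\subsection{Combining the estimates}

\begin{theorem}\label{thm:main}
    Let $\gamma,M>0$ and $0<m\leq L$, and let $\omega_\alpha$ be as in \eqref{eq:omega}.
    \begin{enumerate}
        \item[(a)] Let $\alpha\in(2/3,2]$ and $\delta>0$. There are $C,\chi>0$, depending only on $\alpha,M,m,L,\gamma$ and in the case of $C$ on $\delta$, such that under Assumption~\ref{ass}, in every dimension,
        \[
            \KL(\delta_zP_t|\delta_{z'}P_t)\leq C\ee^{-\chi t}\,\omega_\alpha(|z-z'|)^2\qquad\text{for all }z,z'\in\R^{2d},\ t\geq\delta.
        \]
        \item[(b)] Let $\alpha\in(2/3,2]$, $d=1$, $S=m$ and $R,t>0$. There is $c>0$ such that, for every sufficiently small $r$, some smooth $\phi$ supported in $[-R,R]$ with $[\phi]_\alpha\leq M$ satisfies
        \[
            \KL(\delta_{(r,0)}P_t|\delta_{(-r,0)}P_t)\geq c\,\omega_\alpha(r)^2.
        \]
        \item[(c)] Let $\alpha\in(0,2/3)$, $d=1$, $S=m$ and $R>0$. There is $t_1>0$ such that, for every sufficiently small $r$, some smooth $\phi$ supported in $[-R,R]$ with $[\phi]_\alpha\leq M$ satisfies
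        \[
            \KL(\delta_{(r,0)}P_t|\delta_{(-r,0)}P_t)\geq\tfrac12\qquad\text{for all }t\leq t_1.
        \]
    \end{enumerate}
\end{theorem}
\begin{proof}
    (a) Let $r=|z-z'|$. For $\delta\leq t<t_0$ the claim follows from Lemma~\ref{lem:short} at time $\delta$, \eqref{eq:div} and data processing. Let $t\geq t_0$ and $n=\lfloor t/t_0\rfloor$.

    Suppose $r\geq1$. By \eqref{eq:far}, $\KL(\delta_yP_{t_0}|\delta_{y'}P_{t_0})\lesssim\mathbf 1_{y\neq y'}+b|y-y'|_*^2$ for all $y,y'$. Data processing, joint convexity of $\KL$ and Lemma~\ref{lem:harris} give
    \[
        \KL(\delta_zP_t|\delta_{z'}P_t)\lesssim\Tc(\delta_zP_{(n-1)t_0},\delta_{z'}P_{(n-1)t_0})\lesssim\ee^{-\chi_0t}r^2.
    \]

    Suppose $r\leq1$. Here we interpolate as in~\cite{LMW}. Let $\nu=\delta_{z'}P_t$ and $u=\dd(\delta_zP_t)/\dd\nu-1$. Both parts of Lemma~\ref{lem:harris} together give
    \[
        \|u\|_{L^1(\nu)}\leq2\,\Tc(\delta_zP_{nt_0},\delta_{z'}P_{nt_0})\lesssim\ee^{-\chi_0t}\omega_\alpha(r).
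    \]
    Data processing and \eqref{eq:near} give $\|u\|_{L^4(\nu)}\lesssim\omega_\alpha(r)$. By H\"older's inequality,
    \[
        \KL(\delta_zP_t|\nu)\leq\|u\|_{L^2(\nu)}^2\leq\|u\|_{L^1(\nu)}^{2/3}\|u\|_{L^4(\nu)}^{4/3}\lesssim\ee^{-2\chi_0t/3}\omega_\alpha(r)^2.
    \]
    So (a) holds with $\chi=2\chi_0/3$.

    (b) For $\alpha\leq4/3$ this is Lemma~\ref{lem:cusp}. For $\alpha>4/3$ take $\phi=0$. The divergence then equals $2|\Sigma_t^{-1/2}\ee^{tA}z_r|^2$, a positive multiple of $r^2$.

    (c) This follows from Lemma~\ref{lem:peano} and $\KL\geq2\TV^2$.
\end{proof}

\begin{corollary}\label{cor:thresholds}
    Fix $\alpha\in(0,2]$, $0<m\leq L$ and $\gamma,M,\delta>0$. Inequality \eqref{eq:HN} holds with the same constants for all dimensions and all potentials satisfying Assumption~\ref{ass} if and only if $\alpha\geq5/6$. The same statement with right side $C\ee^{-\chi t}|z-z'|^2$ holds if and only if $\alpha>4/3$. Both failures already occur for $d=1$, at any fixed time, with $\phi$ supported in any prescribed interval $[-R,R]$.
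\end{corollary}
\begin{proof}
    As $r\to0$, we have $\omega_\alpha(r)^2=O(r)$ exactly when $\alpha\geq5/6$, and $\omega_\alpha(r)^2=O(r^2)$ exactly when $\alpha>4/3$. So parts (a) and (b) of Theorem~\ref{thm:main} settle the case $\alpha>2/3$. For $\alpha\leq2/3$, use the examples of part (b) with exponent $3/4$. They are available because $[\phi]_\alpha\leq(2R)^{3/4-\alpha}[\phi]_{3/4}$ when $\phi$ is supported in $[-R,R]$.
\end{proof}

\subsection{Harnack inequalities}\label{sec:harnack}
As in~\cite{HN}, the bounds on relative entropy have a dual form.

\begin{corollary}
    In the setting of Theorem~\ref{thm:main}(a), every measurable $f$ with $0<\inf f\leq\sup f<\infty$ satisfies
    \[
        P_t\log f(z)\leq\log P_tf(z')+C\ee^{-\chi t}\,\omega_\alpha(|z-z'|)^2,\qquad t\geq\delta.
    \]
    In the examples of parts (b) and (c), any additive term that is valid for all such $f$ is at least $c\,\omega_\alpha(r)^2$ and $1/2$, respectively.
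\end{corollary}
\begin{proof}
    By the Donsker--Varadhan formula, the supremum of $P_t\log f(z)-\log P_tf(z')$ over these $f$ equals $\KL(\delta_zP_t|\delta_{z'}P_t)$.
\end{proof}

\section{Conclusion, limitations and future work}
For $C^\alpha$ perturbations of a strongly convex quadratic with $2/3<\alpha\leq2$, the optimal power of small $|z-z'|$ in a reverse transportation inequality for \eqref{eq:uld} is $\min(2,2\alpha-2/3)$, with a squared logarithm at $\alpha=4/3$. It is attained with dimension-free constants and exponential decay at every friction. The linear factor in \eqref{eq:HN} can be improved for smoother potentials, is exact at $\alpha=5/6$, and fails below.

\paragraph{Limitations and future work}
Lemma~\ref{lem:one} uses that $Q_t$ is Gaussian, and we do not prove the upper bound for a general strongly convex confining part. The lower bounds apply to every larger class. We do not track how $C$ and $\chi$ depend on the parameters. Theorem~\ref{thm:main}(c) is proved for short times only. At $\alpha=2/3$ we show that \eqref{eq:HN} fails, but we do not determine the optimal modulus.

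\appendix

\section{Justification of the series expansion}\label{app:series}
For admissible $\phi$ the drift of \eqref{eq:uld} is globally Lipschitz, so the solution has finite moments of all orders on bounded time intervals. The class $\Cc$ is preserved by $Q_s$ and $B_\phi$. For $f\in\Cc$, It\^o's formula applied to $s\mapsto Q_{t-s}f(Z_s)$ gives
\[
    P_tf=Q_tf+\int_0^tP_sB_\phi Q_{t-s}f\,\dd s.
\]
Iterating this identity yields
\[
    P_tf-\sum_{j<n}I_jf=\int_{\Delta_n}P_{s_0}B_\phi Q_{s_1}\cdots B_\phi Q_{s_n}f\,\dd s.
\]
By Lemma~\ref{lem:gauss}(ii), $|B_\phi Q_sg|\leq C\|\nabla\phi\|_\infty s^{-1/2}N_sg$. So the absolute value of the right side at $z$ is at most
\[
    \frac{\big(C\|\nabla\phi\|_\infty\sqrt{\pi t}\big)^n}{\Gamma(1+n/2)}\,\sup_{s\leq t}P_sN_{t-s}f(z).
\]
The supremum is finite, so this tends to zero and \eqref{eq:series} follows. The size of $\|\nabla\phi\|_\infty$ is used here only to identify the sum of the series.

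\section{Helper Results}\label{app:helper}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
    (i) Put
    \[
        A_t=tD_t^{-1}AD_t=\begin{bmatrix}0&I\\-t^2S&-t\gamma I\end{bmatrix}.
    \]
    This matrix is bounded for $t\leq T$, and $D_t^{-1}\ee^{sA}D_t=\ee^{(s/t)A_t}$. Moreover,
    \[
        D_t^{-1}\Sigma_tD_t^{-1}=2\gamma\int_0^1\ee^{uA_t}\begin{bmatrix}0&0\\0&I\end{bmatrix}\ee^{uA_t^\top}\dd u.
    \]
    In an eigenbasis of $S$, the right side splits into $2\times2$ blocks. Each block depends continuously on $t\in[0,T]$ and on an eigenvalue in $[m,L]$. It is positive definite by Kalman's rank condition, also at $t=0$. Compactness gives the bounds on $\Sigma_t$.

    (ii) Let $\Lambda=\Sigma_t^{-1/2}\ee^{tA}$, so that $\|\Lambda D_t\|\lesssim1$ by (i). Let $\xi$ be a standard Gaussian in $\R^{2d}$ and $u=f(\ee^{tA}z+\Sigma_t^{1/2}\xi)$. Differentiating the Gaussian density gives
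    \[
        \nabla Q_tf(z)=\Lambda^\top\E[u\xi],\qquad\nabla^2Q_tf(z)=\Lambda^\top\E[u(\xi\xi^\top-I)]\Lambda.
    \]
    Bessel's inequality for the Hermite polynomials of degrees one and two gives $|\E[u\xi]|^2\leq\E u^2$ and $|\E[u(\xi\xi^\top-I)]|_\HS^2\leq2\E u^2$.

    (iii), (iv) Let $\rho=|\Lambda(z-z')|\lesssim rt^{-3/2}$. Then $H(\delta_zQ_t,\delta_{z'}Q_t)^2\leq2\wedge(\rho^2/2)$, and \eqref{eq:hell} gives (iii). The density of $\delta_zQ_t$ with respect to $\delta_{z'}Q_t$ has $L^q$ norm $\ee^{(q-1)\rho^2/2}$, and H\"older's inequality gives (iv).

    (v) We use Nelson's theorem~\cite{Nelson}: if $\xi,\xi'$ are jointly Gaussian standard vectors whose cross-covariance has operator norm $\varrho$, then $\|\E[g(\xi')|\xi]\|_{L^2}\leq\|g(\xi')\|_{L^p}$ for $p\geq1+\varrho^2$. For the standardized states of the Gaussian process at times $s$ and $t$, part (i) gives
    \[
        \varrho=\|\Sigma_t^{-1/2}\ee^{(t-s)A}\Sigma_s^{1/2}\|\lesssim\|D_t^{-1}D_s\|=\sqrt{s/t}.\qedhere
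    \]
\end{proof}

\begin{lemma}\label{lem:simplex}
    Let $\theta\in[0,1/2)$, $\beta=1/2-\theta$ and $k(s,\tau)=(s\wedge\tau)^{-\theta}(s\vee\tau)^{-1/2}$. Let $w\geq0$ be non-increasing on $(0,t]$, and put $\langle w\rangle=t^{\theta-1}\int_0^tw(s)s^{-\theta}\dd s$. Let $n\geq1$ and $l\in\{0,\dots,n\}$, with $l=0$ if $\theta>0$. Then, with $C$ depending only on $\theta$,
    \[
        \int_{\Delta_n}w(s_l)\prod_{i=1}^nk(s_{i-1},s_i)\,\dd s\leq(Ct^\beta)^n\langle w\rangle.
    \]
\end{lemma}
\begin{proof}
    For $s\leq t$,
    \begin{equation}\label{eq:schur}
        \int_0^tk(s,\tau)\tau^{-\theta}\dd\tau=s^{-1/2}\int_0^s\tau^{-2\theta}\dd\tau+s^{-\theta}\int_s^t\tau^{-1/2-\theta}\dd\tau\leq\frac{3t^\beta}{2\beta}\,s^{-\theta}.
    \end{equation}
    Consider the part of $\Delta_n$ on which $s_j$ is the largest coordinate, and parametrize it by the other $n$ coordinates. There $s_j\geq t/(n+1)$, so
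    \[
        k(s_j,s_{j\pm1})\leq\sqrt{n+1}\;t^{-1/2}s_{j\pm1}^{-\theta},\qquad
        w(s_j)\leq w\Big(\frac t{n+1}\Big)\leq(n+1)\langle w\rangle.
    \]
    After these bounds the integrand no longer involves $s_j$, and we let the other variables range over $(0,t)$. The integral then factorizes into at most two chains, one on each side of $j$.

    Label the variables of a chain $u_1,\dots,u_q$, starting next to $j$. Integrating $u_1,\dots,u_{q-1}$ in this order with \eqref{eq:schur} gives
    \[
        t^{-1/2}\int_{(0,t)^q}u_1^{-\theta}\,k(u_1,u_2)\cdots k(u_{q-1},u_q)\,w(u_q)\,\dd u\leq(Ct^\beta)^q\langle w\rangle.
    \]
    A chain that does not carry the weight is covered by $w=1$, for which $\langle1\rangle\leq2$. If $\theta=0$ and the weight sits at $u_i$ with $i<q$, first integrate $u_q,\dots,u_{i+1}$. Each of these integrations contributes a factor $Ct^\beta$ by \eqref{eq:schur}, so the same bound holds. Finally, sum over $j$ and absorb the powers of $n+1$ into $C^n$.
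\end{proof}

\end{document}
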